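# Discovering Cyclic Causal Structure in Polynomial Time on Planar Graphs of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's Cyclic Causal Discovery (CCD) algorithm identifies the Markov equivalence class of a directed graph with feedback from a d-separation oracle, provided that there are no latent variables. It takes polynomial time when every vertex has boundedly many neighbours. One variable with many effects is enough to make it exponential.

In the same setting, I give an algorithm that returns the same sound and d-separation complete output as CCD, and is polynomial on two kinds of class with unbounded out-degree. It must be told one numerical bound that depends on the class. The first kind consists of graphs of bounded in-degree that are planar, or more generally exclude a fixed $K_{3,t}$ as a minor. The second consists of graphs of bounded in-degree that exclude a subdivision of a fixed $K_t$, and in which any two vertices have at most $c$ common children. The second kind includes every class of bounded degree. Its running time is $n^{c+O(1)}$, and this exponent is optimal up to an additive constant.

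I also show that none of these hypotheses can simply be dropped. In particular, every algorithm needs exponentially many oracle queries on graphs of in-degree 3 and treewidth 3.

## §1 Feedback Models and Their Graphs

### §1.1 Linear Models and Graphs

A linear structural equation model with independent errors has a directed graph $G$, containing $x\to y$ when $x$ occurs in the equation for $y$. The conditional independencies that hold for all parameter values are exactly the d-separations of $G$, whether or not $G$ has cycles (Spirtes 1995). The rest of this paper therefore concerns graphs alone.

Throughout, $G$ has vertex set $V$ with $|V|=n$. Cycles of length two are allowed, but self-loops are not. Planarity, minors, subdivisions and treewidth refer to the simple undirected graph underlying $G$.

In an undirected graph, $N(D)$ is the set of vertices outside $D$ with a neighbour in $D$, and $N[u]=N(u)\cup\{u\}$.

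**Definition: Family, Ancestral Set, Moral Graph**

The *family* of a vertex consists of that vertex and its parents. $\mathrm{An}(S)$ is the set of ancestors of members of $S$, including $S$ itself. A set $W$ is *ancestral* if $\mathrm{An}(W)=W$. Its *moral graph* $M_W$ is the undirected graph on $W$ obtained by making the family of each vertex of $W$ complete.

### §1.2 d-separation and Moral Graphs

Write $x\perp y\mid Z$ when $Z$ d-separates $x$ from $y$. For sets, $P\perp Q\mid Z$ means that $p\perp q\mid Z$ for all $p\in P$ and $q\in Q$.

**Theorem** (Lauritzen *et al.* 1990; for cyclic graphs, Spirtes 1995): For disjoint sets $P,Q,Z$, the relation $P\perp Q\mid Z$ holds if and only if $Z$ separates $P$ from $Q$ in $M_{\mathrm{An}(P\cup Q\cup Z)}$.

Four facts about an ancestral set $W$ will be used repeatedly.

**(F1)** If $\{x,y\}\cup Z\subseteq W$ and $Z$ separates $x$ from $y$ in $M_W$, then $x\perp y\mid Z$.

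**(F2)** Vertices $x,y\in W$ are non-adjacent in $M_W$ if and only if $x\perp y\mid W\setminus\{x,y\}$.

**(F3)** If $W'$ is ancestral, so are $W\cap W'$ and $W\cup W'$, and $M_{W\cup W'}=M_W\cup M_{W'}$.

**(F4)** Let $U\subseteq W$ be ancestral and let $D$ be a component of $M_W-U$. The family of each vertex of $D$ lies in $D\cup N(D)$. Each edge of $M_W$ with an end in $D$ lies in the family of a vertex of $D$. Deleting any collection of such components from $W$ leaves an ancestral set.

The first two follow from the theorem, and the third from the definitions. The fourth holds because families are complete in $M_W$ and the family of a vertex of $U$ stays inside $U$.

## §2 Discovery

### §2.1 The Discovery Problem

A *query* is a triple $(x,y,Z)$ with $x\ne y$ and $x,y\notin Z$. Its *support* is $\{x,y\}\cup Z$. An oracle reports whether $x\perp y\mid Z$ in an unknown graph $G$, all of whose vertices are observed. For a linear model that is faithful to its graph, this amounts to deciding whether a partial correlation vanishes. The task is to determine $\mathbf{Equiv}(G)$, the class of directed graphs with the same d-separations as $G$.

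Richardson (1996) solved the problem with CCD, which makes $O(n^{r^2+4})$ queries when the maximum degree is $r$. Later work has gone in several directions:

- Hyttinen *et al.* (2013) and Strobl (2018) allow latent variables.
- Park and Raskutti (2016) weaken faithfulness.
- Mooij and Claassen (2020) treat the different criterion of σ-separation.
- Semnani and Robeva (2023) search over ordered partitions of the vertices.
- Claassen and Mooij (2023) compute a representation of the class quickly when the graph is already known.

As far as I know, none of these gives a polynomial bound for discovery on a class of cyclic graphs in which d-separating sets may have to be arbitrarily large. Such sets occur in very simple graphs.

**Example:** Take a ring $v_1\to v_2\to\dots\to v_{2m}\to v_1$, where $m\ge2$. Add a vertex $a$ pointing to each odd $v_i$, and a vertex $b$ pointing to each even $v_i$. This graph is planar and has in-degree 2. In $M_V$ both $a$ and $b$ are adjacent to the whole ring.

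Adding the edge $a\to v_2$ preserves planarity and the ancestral sets, and adds only the edge $ab$ to $M_V$. The sole d-separation lost is that of $a$ from $b$ given the whole ring. So limiting the size of conditioning sets sacrifices completeness. Without such a limit, CCD tries exponentially many subsets of the ring.

### §2.2 Output Representation

CCD returns a *partial ancestral graph* (PAG). Its edges join the pairs that no set d-separates, and its marks assert ancestral facts. It is a *PAG for* $G$ if its edges are correct and its marks are true of every member of $\mathbf{Equiv}(G)$.

CCD leaves the order of its selections open. Fix an order on $V$, let all selections be lexicographic, and call the output $\Psi(G)$.

**Theorem** (Richardson 1996, Theorems 1 and 2): $\Psi(G)$ is a PAG for $G$. Moreover $\Psi(G_1)=\Psi(G_2)$ if and only if $G_2\in\mathbf{Equiv}(G_1)$.

These two properties are *soundness* and *d-separation completeness*. The algorithm below computes $\Psi(G)$ itself.

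### §2.3 Two Measures of Sparseness

Two parameters take the place of the maximum degree.

**Definition: Cell, Shadow, Pattern**

Let $W$ be ancestral and $u\in X\subseteq W$. The *cells* are the components of $M_W-X$. For $T\subseteq X\setminus\{u\}$, the *shadow* $\mathrm{Sh}(T)$ is the union of $T$ and all cells with a neighbour in $T$. The *patterns at* $u$ are the distinct sets $\mathrm{Sh}(T)\cap N(u)$. Neighbours are taken in $M_W$.

**Definition: Pattern Number**

$\pi(G)$ is the least $p$ such that, for every ancestral $W$ and every non-empty $X\subseteq W$, some $u\in X$ has at most $p$ patterns.

**Definition: Collider Number**

$\kappa(G)$ is the largest $m$ for which there are vertices $a\neq b$ and $s$, and $m$ disjoint sets outside $U=\mathrm{An}(\{a,b,s\})$, such that each set

(i) is connected in the underlying graph,

(ii) contains a common child of $a$ and $b$, and

(iii) contains a child of a vertex of $U\setminus\{a,b\}$.

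## §3 A Discovery Algorithm for Cyclic Graphs with Unbounded Out-Degree

### §3.1 The Ancestral Shrinking Algorithm

For each vertex $s$ the algorithm keeps an ancestral set containing $s$. It shrinks this set whenever it finds a d-separation that the set's moral graph fails to show.

**Definition: Witness**

Let $W$ be ancestral and $s\in W$. A *witness* for $(W,s)$ is a query $(x,y,Z)$ whose support contains $s$ and lies in $W$, such that $x\perp y\mid Z$ although $Z$ does not separate $x$ from $y$ in $M_W$.

Once $M_W$ is known, one oracle call decides whether a query is a witness. To *try* a query is to make this decision.

**Input:** A d-separation oracle for $G$, and an integer $c\geq1$. (If $c>n$, replace it by $n$.)

**Output:** A PAG, and for each $s\in V$ an ancestral set $W_s$ with its moral graph.

For each $s\in V$, put $W=V$ and run ¶1–¶5. Then run ¶6.

**¶1** Compute $M=M_W$ by (F2).

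**¶2** Put $X=W$ and start an empty list $L$. Repeat the following until $X$ is empty.

- Select $u\in X$ with the fewest patterns.
- Add $(u,P)$ to $L$ for each pattern $P$ at $u$.
- Add $(u,K\cap N(u))$ to $L$ for each cell $K$ adjacent to $u$.
- Remove $u$ from $X$. The graph $M$ is unchanged.

The *pocket* of a pair $(u,P)\in L$ is the union of the components of $M-(N[u]\setminus P)$ that meet $P$.

**¶3** For each $(u,P)\in L$ and each $v\in W\setminus N[u]$, try $(u,v,Z)$ with
$$Z=\big((N(u)\setminus P)\cup\{s\}\big)\setminus\{u,v\}.$$

**¶4** For all $a,b,a',b'\in W$ with $a\ne b$, let $R$ be the union of the components of $M-\{a,b\}$ that meet $\{s,a',b'\}$. For each union $Y$ of at most $c$ pockets, try $(a,b,R\setminus Y)$.

**¶5** If no witness was found, record $W_s=W$ and $M_W$, and finish with $s$.

Otherwise take a witness $(x,y,Z)$, and put $A=\{x\}$ and $B=\{y\}$. Examine each $w\in W$ outside its support once. If $w\perp B\mid Z$, add $w$ to $A$. Failing that, if $w\perp A\mid Z$, add $w$ to $B$. Finally replace $W$ by $A\cup B\cup Z$ and return to ¶1.

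**¶6** Run CCD without the oracle. Answer a query with support $S$ by separation in $\bigcup_{v\in S}M_{W_v}$. Replace CCD's searches through subsets by the minimum cuts of Lemma 6.

### §3.2 Soundness and Completeness

**Theorem 1 (Soundness and d-separation Completeness)**

Let $G$ be any directed graph with $\kappa(G)\le c$. Then the algorithm outputs $\Psi(G)$, so it is sound and d-separation complete on such graphs. The recorded moral graphs answer every d-separation query in polynomial time. The algorithm makes
$$O\big(n^6\,(2n\,\pi(G))^c\big)$$
queries and runs in time $(2n\,\pi(G))^c\,n^{O(1)}$.

The algorithm need not know $\pi(G)$. All implied constants in Theorems 1 and 2 are absolute. Proofs are in §5.

### §3.3 Trace of the Algorithm

Take the first graph of the Example and add a vertex $z$ with parents $v_1$ and $v_3$. It is still planar. Its ancestral sets with at least two members are $\{a,b\}$, $V\setminus\{z\}$ and $V$.

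For $s=z$ there is no witness, so $W_z=V$.

For $s=v_i$, the vertices $v_1$ and $v_3$ are adjacent in $M_V$ but d-separated by $V\setminus\{v_1,v_3,z\}$. This is a witness, and the algorithm ends with $W_{v_i}=V\setminus\{z\}$.

For $s=a$ or $s=b$, the query $(a,b,\emptyset)$ is a witness as long as $W$ contains the ring. The algorithm ends with $W_a=W_b=\{a,b\}$.

In ¶6, CCD asks for a set containing $v_1$ that d-separates $a$ from $b$. One minimum cut supplies the rest of the ring.

### §3.4 Complexity on Sparse Graphs

**Theorem 2 (Polynomial Time)**

Suppose that every vertex of $G$ has at most $k$ parents, where $k\geq 1$, and let $t\ge3$. Suppose also that one of the following holds:

(a) $G$ has no $K_{3,t}$ minor, and $c=(2k+1)(t-1)$.

(b) $G$ contains no subdivision of $K_t$, and any two vertices have at most $c$ common children, where $c\geq1$.

Then, given $c$, the algorithm outputs $\Psi(G)$ in time
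$$2^{O(c(t^6+k^2t^2))}\,n^{c+O(1)}.$$
In particular, planar graphs of in-degree at most $k$ take time $2^{O(k^3)}n^{4k+O(1)}$.

Case (a) applies on any fixed surface, since by Euler's formula each surface excludes some $K_{3,t}$. Case (b) contains the graphs of maximum degree $r$: take $k=c=r$ and $t=r+2$. Neither case restricts out-degree, the size of feedback components, or the size of d-separating sets.

The theorem concerns an exact oracle and makes no claim about finite samples. The PAG is that of CCD, so it need not be the most informative one.

### §3.5 Relation to Earlier Methods

Several ingredients have acyclic precedents. Shiragur, Zhang and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) save tests by learning ancestral sets. Mokhtarian *et al.* (2020) start from the moral graph and remove vertices recursively. Those algorithms assume acyclicity, and under that assumption they handle graphs that Theorem 2 does not cover.

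Finding smallest d-separating sets by cuts is due to Acid and de Campos (1996) and Tian, Paz and Pearl (1998). The order in ¶2 resembles those that define colouring numbers (Kierstead and Yang 2003). Lemma 7 develops a device from sparse graph theory, that of adding edges until neighbourhoods become complete (see Gajarský *et al.* 2017).

The step that overcomes large degrees is Lemma 1. It shows that the short list $L$ describes *every* connected set at one of its boundary vertices.

## §4 Limits of Discovery

An algorithm *identifies* a class of graphs if, for each $G$ in the class, it returns a description of $\mathbf{Equiv}(G)$ with probability at least $2/3$. It may be randomized and tailored to the class.

**Theorem 3 (Lower Bounds)**

For infinitely many $n$, identifying each class below takes the stated number of queries in the worst case.

(i) In-degree at most 3 and treewidth at most 3: $2^{\Omega(n)}$.

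(ii) The same, with at most $c$ common children for any two vertices, where $c\ge2$ is fixed: $\Omega(n^c)$.

(iii) Planar graphs, with no bound on in-degree: $2^{\Omega(n)}$.

(iv) Out-degree at most 4 and treewidth at most 4: $2^{\Omega(n)}$.

(v) In-degree at most 3, with at most one common child for any two vertices: $2^{\Omega(n^{1/4})}$.

Graphs of treewidth $w$ have no $K_{w+2}$ minor. So (i), (iv) and (v) show that no two of the three restrictions in Theorem 2(b) suffice. Part (ii) shows that its exponent is optimal up to an additive constant, already for $k=3$ and $t=5$.

For Theorem 2(a), part (iii) shows that the bound on in-degree is needed, and part (i) shows that excluding $K_5$ cannot replace excluding $K_{3,3}$. Since graphs of treewidth 2 are planar, discovery at in-degree 3 is polynomial for treewidth 2 and exponential for treewidth 3.

The proof hides a single missing edge, as do the acyclic lower bounds of Mokhtarian *et al.* (2020) and Zhang, Shiragur and Uhler (2024). Feedback makes it possible to hide that edge in a sparse graph.

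## §5 Proofs

### §5.1 Proof of Theorem 1

In Lemmas 1–4, $W$ is ancestral, $s\in W$, and neighbourhoods are taken in $M=M_W$.

**Definition: Settled**

$(W,s)$ is *settled* if, for every ancestral $U$ with $s\in U\subseteq W$ and every component $D$ of $M_W-U$, the set $N(D)$ is complete in $M_U$.

I first show that ¶1–¶5 end with a settled pair, and then that settled pairs can replace the oracle.

#### Section ¶2

**Lemma 1:** The list $L$ has at most $2n\,\pi(G)$ entries and can be built in time $\pi(G)\,n^{O(1)}$. If $D\subseteq W$ is connected in $M$ and $N(D)\ne\emptyset$, then $(u,D\cap N(u))\in L$ for some $u\in N(D)$.

**Proof:** Each of at most $n$ steps lists at most $\pi(G)$ patterns. Removing $u$ from $X$ merges $u$ and its adjacent cells into one new cell. So at most $n$ cells are ever created, and each is listed at most once. This bounds the length of $L$.

Since $\mathrm{Sh}(T)=\bigcup_{x\in T}\mathrm{Sh}(\{x\})$, the patterns at $u$ are the unions of at most $n$ generators. To list them, start with $\emptyset$. In each round take the next listed pattern, and append those of its unions with a generator that are new. With the list stored in a trie, a round takes polynomial time. Run these rounds in parallel for all $u\in X$. The first list to be exhausted belongs to a vertex with fewest patterns, and this happens within $\pi(G)$ rounds.

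For the last claim, let $u$ be the first vertex of $N(D)$ to be selected. At that moment $N(D)\subseteq X$. Each cell is connected and misses $N(D)$, so it is contained in $D$ or disjoint from $D$.

*Case 1:* $D\cap X=\emptyset$. Then $D$ lies in a cell and hence equals it. This cell is adjacent to $u$, so the pair is listed.

*Case 2:* $T=D\cap X$ is non-empty. A cell inside $D$ has a neighbour in $T$, because $D$ is connected. Conversely, a cell with a neighbour in $T$ meets $D\cup N(D)$, and so lies inside $D$. Hence $D=\mathrm{Sh}(T)$. As $u\notin T$, the set $D\cap N(u)$ is a pattern at $u$. ∴

#### Section ¶3

**Lemma 2:** Suppose that ¶3 finds no witness. Let $U$ be ancestral with $s\in U\subseteq W$. Then each component $D$ of $M-U$ with $N(D)\neq\emptyset$ is a pocket.

**Proof:** By Lemma 1 there is $(u,P)\in L$ with $u\in N(D)$ and $P=D\cap N(u)\ne\emptyset$. By (F4), $W\setminus D$ is ancestral.

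Suppose that some $v\in N(D)$ lies outside $N[u]$, and consider the query $(u,v,Z)$ tried in ¶3. Its support contains $s$ and lies in $W\setminus D$. The set $Z$ contains every neighbour of $u$ in $M_{W\setminus D}$, so $u\perp v\mid Z$ by (F1). But $M$ has a path from $u$ to $v$ with its interior in $D$, and this path avoids $Z$. The query is therefore a witness, contrary to hypothesis.

Thus $N(D)\subseteq N[u]\setminus P$. Since $D$ is connected and disjoint from $N[u]\setminus P$, it is a component of $M-(N[u]\setminus P)$. It contains $P$, so it is the pocket of $(u,P)$. ∴

#### Section ¶4

The following observation is used here and in Lemma 9.

**(F5)** Let $U=\mathrm{An}(\{a,b,s\})$. Every vertex of $U\setminus\{a,b\}$ has a directed path within $U\setminus\{a,b\}$ to $s$, to a parent of $a$, or to a parent of $b$.

To see this, take a directed path to $\{a,b,s\}$. If it meets $\{a,b\}$, stop just before it first does so.

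**Lemma 3:** If $\kappa(G)\le c$ and $(W,s)$ is not settled, then ¶3 or ¶4 finds a witness.

**Proof:** Suppose that ¶3 finds none. By hypothesis there are an ancestral $U_0$ with $s\in U_0\subseteq W$, a component $D_0$ of $M-U_0$, and distinct $a,b\in N(D_0)$ that are non-adjacent in $M_{U_0}$.

Put $U=\mathrm{An}(\{a,b,s\})\subseteq U_0$. Then $a$ and $b$ are non-adjacent in $M_U$. So $G$ has no edge between them, and $U$ contains no common child of theirs. Also $D_0$ lies in a component $D_1$ of $M-U$, and $a,b\in N(D_1)$.

Let $a'$ be a parent of $a$, or $a$ itself if it has none. Choose $b'$ likewise, and form $R$ as in ¶4. The parents of a vertex are pairwise adjacent in $M$, so (F5) gives $U\setminus\{a,b\}\subseteq R$. Since $s,a',b'\in U$, the set $R$ is exactly the union of the components of $M-\{a,b\}$ that meet $U$. Consequently a component of $M-U$ lies in $R$ if it has a neighbour in $U\setminus\{a,b\}$, and is disjoint from $R$ otherwise.

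*Case 1: $a$ and $b$ have a common child in $W$.* Let $\mathcal D$ consist of the components of $M-U$ that lie in $R$ and contain such a child.

Take $D\in\mathcal D$. By (F4), each edge of $M$ with an end in $D$ lies in the family of a vertex of $D$. Applied to the edges inside $D$, this shows that $D$ is connected in the underlying graph. Applied to an edge from $D$ to $U\setminus\{a,b\}$, it shows that $D$ contains a child of a vertex of $U\setminus\{a,b\}$. Hence $|\mathcal D|\le\kappa(G)\le c$. Put $Y=\bigcup\mathcal D$.

*Case 2: they have no common child in $W$.* Put $Y=D_1$.

In either case Lemma 2 shows that $Y$ is a union of at most $c$ pockets. So ¶4 tries $(a,b,Z)$ with $Z=R\setminus Y$.

The support of this query arises from $W$ by deleting components of $M-U$. It therefore contains $s$ and is ancestral, by (F4). It contains no common child of $a$ and $b$, so $a\perp b\mid Z$ by (F2). Yet $Z$ does not separate $a$ from $b$ in $M$: in Case 1 they are adjacent, and in Case 2 they are joined through $D_1$. The query is a witness. ∴

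#### Section ¶5

**Lemma 4:** Given a witness, ¶5 uses $O(n^2)$ queries to produce an ancestral set $U$ with $s\in U\subsetneq W$.

**Proof:** Let $U=A\cup B\cup Z$ be the final set. It contains the support of the witness, and hence $s$. Every addition preserves $A\perp B\mid Z$, so $Z$ separates $A$ from $B$ in $M_{\mathrm{An}(U)}$.

Suppose that $w\in\mathrm{An}(U)\setminus U$. Then $w\in W$, so $w$ was examined. In $M_{\mathrm{An}(U)}-Z$ it cannot be connected to both $A$ and $B$. By (F1), $w\perp A\mid Z$ or $w\perp B\mid Z$. The same was true of the smaller sets held when $w$ was examined, so $w$ would have been added. Hence $U$ is ancestral.

Finally, $Z$ separates $x$ from $y$ in $M_U$ but not in $M_W$, so $U\ne W$. ∴

Thus $W$ is always ancestral, and there are at most $n$ passes for each $s$. By Lemma 3, every recorded pair $(W_s,s)$ is settled.

#### Section ¶6

For $S\subseteq V$ write $W(S)=\bigcup_{v\in S}W_v$. By (F3) this set is ancestral, and its moral graph is $\bigcup_{v\in S}M_{W_v}$.

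**Lemma 5:** For a query with support $S$, $x\perp y\mid Z$ if and only if $Z$ separates $x$ from $y$ in $M_{W(S)}$.

**Proof:** 'If' is (F1). For the converse let $S=\{v_1,\dots,v_m\}$, $U_0=\mathrm{An}(S)$, and $U_i=U_{i-1}\cup W_{v_i}$. Then $U_m=W(S)$, and $Z$ separates $x$ from $y$ in $M_{U_0}$. It suffices to turn any $x$–$y$ path in $M_{U_i}$ into one in $M_{U_{i-1}}$ on a subset of its vertices.

Put $W=W_{v_i}$ and $U=U_{i-1}\cap W$. The set $U$ is ancestral and contains $v_i$. Since $(W,v_i)$ is settled, each component $D$ of $M_W-U$ has $N(D)$ complete in $M_U$, and hence in $M_{U_{i-1}}$.

An edge of $M_{U_i}$ that is absent from $M_{U_{i-1}}$ lies in the family of a vertex of $W\setminus U$. By (F4) it lies within some $D\cup N(D)$, and by the preceding paragraph it has an end in $D$. So each maximal stretch of the path outside $U_{i-1}$ runs through a single $D$, between two vertices of $N(D)$. Replacing each such stretch by the edge joining those vertices gives the required path. ∴

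**Lemma 6:** Let $R$ and $C$ be disjoint subsets of $V\setminus\{x,y\}$. In polynomial time, and without the oracle, one can find the lexicographically first among the smallest sets $T\subseteq C$ with $x\perp y\mid R\cup T$, or learn that none exists.

**Proof:** Put $W=W(\{x,y\}\cup R)$. If $T\subseteq C\cap W$ separates $x$ from $y$ in $M_W-R$, then $x\perp y\mid R\cup T$ by (F1).

Conversely, suppose that $x\perp y\mid R\cup T$. By Lemma 5, $R\cup T$ separates $x$ from $y$ in a graph containing $M_W$. So $T\cap W$ separates them in $M_W-R$.

The smallest sets $T$ are therefore exactly the minimum $x$–$y$ vertex cuts of $M_W-R$ drawn from $C\cap W$. Their size is found by maximum flow. For the lexicographically first, scan $C\cap W$ in order, and select and delete a vertex whenever its deletion lowers the minimum. ∴

CCD has only two loops that are not polynomial.

- Its step ¶A seeks a d-separating set of size $m$ among the current neighbours of a vertex. All smaller subsets have already failed, since neighbourhoods only shrink.
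- Its step ¶D seeks, for a triple $x\to w\leftarrow y$, a set $T$ of size $m\ge1$ from a fixed pool such that $x\perp y\mid T\cup\mathrm{Sepset}(x,y)\cup\{w\}$. Sizes $1,\dots,m-1$ have already failed. Size $0$ fails by Lemma 11 of Richardson (1996): a minimal set d-separating $x$ from $y$ ceases to do so on adding a common PAG neighbour that is an ancestor of neither.

Each loop thus succeeds exactly when the minimum in Lemma 6 equals $m$, and it then returns the set given there. These loops are entered polynomially often. The rest of CCD makes polynomially many queries, which Lemma 5 answers. So ¶6 computes $\Psi(G)$ in polynomial time.

It remains to count the work in ¶1–¶5. There are at most $n^2$ passes. The empty set is a pocket, so there are at most $|L|^c$ choices of $Y$. Each pass therefore makes $O(n^4|L|^c)$ queries, with polynomial work for each. Lemma 1 now gives the bounds of Theorem 1. ∴

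### §5.2 Proof of Theorem 2

**Definition: $d$-sparse**

An undirected graph $H$ is *$d$-sparse* if $|E(F)|\le d\,|V(F)|$ for every simple graph $F$ that has a subdivision in $H$. A complete subgraph of such an $F$ has at most $2d+1$ vertices.

**Theorem** (Bollobás and Thomason 1998; Komlós and Szemerédi 1996): There is a constant $C$ such that every graph of average degree at least $Ct^2$ contains a subdivision of $K_t$.

Hence a graph with no subdivision of $K_t$ is $d$-sparse for some $d=O(t^2)$.

**Lemma 7:** Let $H$ be $d$-sparse and $X\subseteq V(H)$. There is a graph $F$ on $X$, with at most $d|X|$ edges, such that:

(i) $N_H(K)$ is complete in $F$ for all but at most $d|X|$ components $K$ of $H-X$;

(ii) any $m$ distinct components $K_1,\dots,K_m$ of $H-X$ satisfy
$$\sum_i|N_H(K_i)|\le(2d+1)\big(d(d+1)|X|+m\big).$$

**Proof:** Give each component $K$ a rooted spanning tree. For each $x\in N_H(K)$, attach one new leaf labelled $x$ to a neighbour of $x$ in $K$. In this proof, 'child' and 'below' refer to these trees.

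Start with $F$ edgeless, and repeat the following operation while possible. Choose a tree vertex $z$ that has two labels below it which are non-adjacent in $F$, but none of whose children has this property. Join two such labels in $F$, and delete the subtree rooted at $z$. Call $z$ a *centre*.

Each new edge of $F$ corresponds to a path of $H$ whose interior lies in the subtree just deleted. These subtrees are disjoint, so $F$ always has a subdivision in $H$. Hence $F$ has at most $d|X|$ edges, and there are at most $d|X|$ centres. When the process stops, the labels left in each tree are complete in $F$. This proves (i), since a tree with no centre keeps all its labels.

Suppose that an operation at $z$ deletes $\ell$ labels. The labels below any one child of $z$ are complete in $F$, so they number at most $2d+1$. At least $\ell/(2d+1)$ children therefore have a label at or below them. Choosing one label for each such child gives paths from $z$ to distinct vertices of $X$, disjoint except at $z$.

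Over all centres, these paths form a subdivision in $H$ of a simple bipartite graph between the centres and $X$. That graph has at most $(d+1)|X|$ vertices, and so at most $d(d+1)|X|$ edges. Thus at most $(2d+1)d(d+1)|X|$ labels are deleted in all. At most $2d+1$ remain in each tree, and (ii) follows. ∴

**Lemma 8:** If $G$ has in-degree at most $k$ and its underlying graph is $d$-sparse, where $d,k\geq1$, then $\pi(G)\le2^{O(d^3+dk^2)}$.

**Proof:** Fix an ancestral $W$ and a non-empty $X\subseteq W$. Let $M=M_W$, let $H$ be the underlying graph of $G[W]$, and take $F$ from Lemma 7.

Call the components of $H-X$ *pieces*. A piece is *special* if its neighbourhood in $H$ is not complete in $F$, or if it contains a parent of a vertex of $X$. At most $(d+k)|X|$ pieces are special.

Let $pw$ be an edge of $M$ with $p$ in a piece $K$. Either $w\in K\cup N_H(K)$, or $p$ and $w$ have a common child in $X$, in which case $K$ is special. So a piece that is not special is a cell, with the same neighbourhood in $M$ as in $H$. Every other cell is a union of special pieces; call it special too.

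*Adjacencies between special cells and $X$.* By Lemma 7(ii), edges of $H$ account for at most $(2d+1)(d(d+1)+d+k)|X|$ adjacent pairs consisting of a special cell and a vertex of $X$. Any other such pair arises from a common child $h\in X$. The parents of $h$ outside $X$ all lie in one cell, so each $h$ accounts for at most $k$ pairs.

*Edges of $M[X]$.* At most $d|X|$ are edges of $H$, and at most $k^2|X|$ arise from common children in $X$. For the rest, scan the vertices $h\in W\setminus X$. Whenever $h$ has two parents in $X$ that have no previously scanned common child, select one such pair. The selected pairs are distinct, and are joined by paths through distinct vertices $h$. So at most $d|X|$ vertices $h$ contribute a new edge, and each contributes at most $k^2$.

For $u\in X$, let $g(u)$ be the sum of its degree in $F$, its degree in $M[X]$, and the number of special cells adjacent to it. The counts above show that the average of $g$ over $X$ is $O(d^3+dk^2)$. Choose $u$ with $g(u)$ at most this average.

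A non-special cell adjacent to $u$ has all its other neighbours in $N_F(u)$. Hence the pattern $\mathrm{Sh}(T)\cap N_M(u)$ is determined by two things: the intersection of $T$ with $N_F(u)\cup N_{M[X]}(u)$, and which special cells adjacent to $u$ have a neighbour in $T$. So $u$ has at most $2^{g(u)}$ patterns. ∴

**Lemma 9:** If any two vertices have at most $c$ common children, then $\kappa(G)\le c$. If $G$ has in-degree at most $k$ and no $K_{3,t}$ minor, then $\kappa(G)\le(2k+1)(t-1)$.

**Proof:** The first claim is immediate. For the second, take $a,b,s,U$ and $m$ sets as in the definition of $\kappa$. By (F5), $U\setminus\{a,b\}$ induces at most $2k+1$ components in the underlying graph. Each of the $m$ sets is adjacent to $a$, to $b$, and to one of these components.

If $m>(2k+1)(t-1)$, then $t$ of the sets are adjacent to the same component $C$. Together with $\{a\}$, $\{b\}$ and $C$, they form a $K_{3,t}$ minor. ∴

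In both cases of Theorem 2, $G$ has no subdivision of $K_{t+3}$. Lemma 8 gives $\pi(G)\le2^{O(t^6+k^2t^2)}$, and Lemma 9 gives $\kappa(G)\le c$. Theorem 1 now yields the stated bound. For planar graphs take $t=3$ in case (a). ∴

### §5.3 Proof of Theorem 3

**Lemma 10:** Let $M$ be a graph on $V$ with an edge $ab$. Let $G_0$ and $G_T$, for $T\in\mathcal T$, be directed graphs on $V$ whose moral graphs all equal $M$. Suppose that in $G_0$, $\mathrm{An}(S)=V$ whenever $|S|\ge2$. Suppose also that each $G_T$ has an ancestral set $U_T$, containing $a$ and $b$, such that in $G_T$:

(1) the moral graph of $U_T$ is $M[U_T]-ab$;

(2) each component of $M-U_T$ contains a common child of $a$ and $b$, and its neighbourhood is complete in $M$;

(3) for $|S|\ge2$, $\mathrm{An}(S)$ is the union of $U_T$ and zero or more of these components.

Suppose finally that

(4) the sets $U_T\cap N_M(a)\cap N_M(b)$ are distinct for distinct $T$.

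Then identifying a class that contains all these graphs takes at least $|\mathcal T|/3$ queries.

**Proof:** The oracle for $G_0$ answers by separation in $M$. By (1), $a\perp b\mid U_T\setminus\{a,b\}$ in $G_T$, so $G_T\notin\mathbf{Equiv}(G_0)$.

Consider a query $(x,y,Z)$ with support $S$, and put $W=\mathrm{An}(S)$ in $G_T$. By (2) and (3), a path of $M$ can be shortened past any component omitted from $W$. So $Z$ separates $x$ from $y$ in $M$ exactly when it does so in $M[W]$. By (1), (2) and (F4), the moral graph of $W$ is $M[W]$ unless $W=U_T$.

Suppose that the two oracles disagree. Then $W=U_T$, and $Z$ separates $x$ from $y$ in $M[U_T]-ab$ but not in $M[U_T]$. So $a,b\notin Z$, and $Z$ contains every common neighbour of $a$ and $b$ in $U_T$, since otherwise the edge $ab$ could be bypassed. As $S\subseteq U_T$, it follows that
$$S\cap N_M(a)\cap N_M(b)=U_T\cap N_M(a)\cap N_M(b).$$
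By (4), each query thus distinguishes $G_0$ from at most one $G_T$.

Take an algorithm that makes at most $q$ queries, and fix its random bits. Its run on $G_T$ equals its run on $G_0$ for all but $q$ values of $T$. For uniformly random $T$, it therefore returns $\mathbf{Equiv}(G_0)$ on $G_T$ with probability at least $2/3-q/|\mathcal T|$. This probability is at most $1/3$, so $q\ge|\mathcal T|/3$. ∴

**Parts (i) and (ii).** Take vertices $a,b$, and $u_i,y_i,z_i$ for $1\le i\le m$. For $T\subseteq\{1,\dots,m\}$, the graph $G_T$ has:

- the path $u_1\to\dots\to u_m\to a$;
- for every $i$, the edges $a\to y_i$, $y_i\to u_i$, $b\to u_i$, $y_i\to z_i$ and $b\to z_i$;
- the edge $a\to z_i$ if $i\in T$, and the edge $z_i\to y_i$ if $i\notin T$.

Let $G_0$ be $G_\emptyset$ with $b\to a$ added. The moral graph of $G_0$, and of each $G_T$ with $T\neq\emptyset$, is the union of the complete graphs on
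$$\{u_{i-1},u_i,y_i,b\},\qquad\{a,b,y_i,z_i\},\qquad\{u_m,a\},$$
where $u_0$ is omitted.

Put $U_T=V\setminus\{z_i:i\in T\}$. The set $U_T\setminus\{b\}$ is strongly connected, $b$ is an ancestor of every vertex, and the omitted $z_i$ have no children. This gives (3), and in the same way the condition on $G_0$.

An omitted $z_i$ has neighbourhood $\{a,b,y_i\}$, which gives (2). The edges $ay_i$ and $by_i$ also come from the families of $y_i$ and $u_i$, so only $ab$ is lost in passing to $U_T$. This gives (1). Every $z_i$ is a common neighbour of $a$ and $b$, which gives (4).

In-degrees are at most 3. Deleting $a$ and $b$ leaves a tree, so the treewidth is at most 3. Taking all non-empty $T$ proves (i), as $n=3m+2$.

Vertices other than $a$ and $b$ have at most two children, while $a$ and $b$ have $|T|$ common children. Taking the $\binom mc$ sets of size $c$ proves (ii).

**Part (iii).** In these graphs, replace the path $u_1\to\dots\to u_m\to a$ by the edges $u_i\to a$. The common moral graph becomes the union of the complete graphs on $\{u_i,y_i,b\}$, $\{a,b,y_i,z_i\}$ and $\{a,u_1,\dots,u_m\}$. The verification of (1)–(4) is unchanged. Deleting $a$ and $b$ now leaves disjoint paths, so the graphs are planar.

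**Part (iv).** Take vertices $a,b,h,z_1,\dots,z_m$. For $T\subseteq\{3,\dots,m\}$, the graph $G_T$ has:

- a directed path through the $z_i$ with $i\notin T$, in increasing order, and edges from each of these to $a$ and to $b$;
- the edges $a\to z_1$ and $b\to z_2$;
- a directed path from $h$ through the $z_i$ with $i\in T$;
- an edge to $h$ from every other vertex.

Let $G_0$ be $G_\emptyset$ with $h\to a$ added. It is strongly connected. All the moral graphs are complete, by the family of $h$.

The strongly connected components of $G_T$ are the ancestral set $U_T=\{a,b\}\cup\{z_i:i\notin T\}$ and its complement, which contains the common child $h$. The families of $a$ and $b$ cover every pair in $U_T$ except $ab$, and no family of a vertex of $U_T$ covers $ab$. So (1)–(4) hold, with $|\mathcal T|=2^{m-2}$.

Out-degrees are at most 4. Deleting $a$, $b$ and $h$ leaves disjoint paths, so the treewidth is at most 4.

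**Part (v).** Let $I=\{0,\dots,m\}$, where $m\ge2$. Take *hubs* $h_{i,j}$ for $i\in I$ and $j\in I\cup\{*\}$, and say that $h_{i,j}$ has *type* $i$. Put $a=h_{0,0}$ and $b=h_{0,*}$. Give each pair of distinct hubs $x,y$ a new common child $p_{xy}$, and each hub $x$ a new child $q_x$.

Arrange the new vertices in fixed directed cycles, called *rings*:

- $R_*$ consists of $p_{ab}$ and all the $q_x$.
- $R_{ij}=R_{ji}$, for $i,j\in I$, consists of the remaining $p_{xy}$ for which $x$ and $y$ have types $i$ and $j$.

A hub of type $i$ has a child in $R_*$ and in every $R_{ij}$.

Now give each hub exactly one parent, chosen among its children. Such a choice adds no edge to the moral graph, which is therefore a fixed graph $M$. For $T\subseteq I$, define $G_T$ by these choices:

- The parent of $h_{i,*}$ lies in $R_*$ if $i\in T$, and in $R_{ii}$ otherwise.
- For $j\in I$, the parent of $h_{i,j}$ lies in $R_{ii}$ if $i\notin T$ and $j\in T$, and in $R_{ij}$ otherwise.

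Let $U_T$ consist of the hubs with types outside $T$ and the rings $R_{ij}$ with $i,j\notin T$. It is ancestral. It is also strongly connected: there are routes $R_{ij}\to h_{i,j}\to R_{ij'}$ for all $i,j,j'\notin T$, and each of its hubs has a parent and a child in its rings. The complement of $U_T$ is strongly connected through the routes
$$R_*\to h_{i,*}\to R_{ij}\to h_{i,j}\to R_*\qquad(i\in T,\ j\in I).$$

Take $G_0=G_I$, which is thus strongly connected, and let $\mathcal T$ consist of all subsets of $\{1,\dots,m\}$. For $T\in\mathcal T$, the complement of $U_T$ contains $p_{ab}$, which gives (3).

Families of vertices outside $U_T$ meet $U_T$ only in hubs, and the hubs are pairwise adjacent in $M$. This gives (2). The only such family with two members in $U_T$ is that of $p_{ab}$, and no other family contains both $a$ and $b$. This gives (1). The hubs in $U_T$ determine $T$, which gives (4).

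In-degrees are at most 3. A hub has only one parent, so every common child is a ring vertex. A ring vertex has one child among the ring vertices, and two hubs have one common child. So any two vertices have at most one common child. Finally, $n=\Theta(m^4)$ and $|\mathcal T|=2^m$. ∴

## References

ACID, S. & DE CAMPOS, L. M. (1996). An algorithm for finding minimum d-separating sets in belief networks. *Proceedings of UAI*.

BOLLOBÁS, B. & THOMASON, A. (1998). Proof of a conjecture of Mader, Erdős and Hajnal on topological complete subgraphs. *European Journal of Combinatorics* **19**, 883–887.

CLAASSEN, T. & MOOIJ, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. *Proceedings of UAI*; corrected version, arXiv:2309.03092.

FRANQUESA MONÉS, M., ZHANG, J. & UHLER, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

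GAJARSKÝ, J. *et al.* (2017). Kernelization using structural parameters on sparse graph classes. *Journal of Computer and System Sciences* **84**, 219–242.

HYTTINEN, A., HOYER, P. O., EBERHARDT, F. & JÄRVISALO, M. (2013). Discovering cyclic causal models with latent variables: a general SAT-based procedure. *Proceedings of UAI*.

KIERSTEAD, H. A. & YANG, D. (2003). Orderings on graphs and game coloring number. *Order* **20**, 255–264.

KOMLÓS, J. & SZEMERÉDI, E. (1996). Topological cliques in graphs II. *Combinatorics, Probability and Computing* **5**, 79–90.

LAURITZEN, S., DAWID, A., LARSEN, B. & LEIMER, H. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

MOKHTARIAN, E., AKBARI, S., GHASSAMI, A. & KIYAVASH, N. (2020). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

MOOIJ, J. M. & CLAASSEN, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *Proceedings of UAI*; arXiv:2005.00610.

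PARK, G. & RASKUTTI, G. (2016). Identifiability assumptions and algorithm for directed graphical models with feedback. arXiv:1602.04418.

RICHARDSON, T. (1996). Discovering cyclic causal structure. Report CMU-PHIL-68, Carnegie Mellon University. Conference version: A discovery algorithm for directed cyclic graphs, *Proceedings of UAI*; arXiv:1302.3599.

SEMNANI, P. & ROBEVA, E. (2023). Causal structure learning in directed, possibly cyclic, graphical models. Preprint.

SHIRAGUR, K., ZHANG, J. & UHLER, C. (2024). Causal discovery with fewer conditional independence tests. arXiv:2406.01823.

SPIRTES, P. (1995). Directed cyclic graphical representations of feedback models. *Proceedings of UAI*.

STROBL, E. V. (2018). A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. arXiv:1805.02087.

TIAN, J., PAZ, A. & PEARL, J. (1998). Finding minimal d-separators. Technical Report R-254, UCLA.

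ZHANG, J., SHIRAGUR, K. & UHLER, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
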